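# Exact Exterior Penalty Solution of Linear Programs and 1-Norm Support Vector Machines via a Support Counting Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangasarian (2006) showed that the dual exterior penalty function of a solvable linear program has a minimizer for every positive value of its parameter. He also showed that, for all sufficiently small values, each minimizer yields an exact primal solution that is of least 2-norm when slacks are counted. We give a short, self-contained proof of this theorem at full strength. It uses no duality theorem, multiplier rule, vertex representation or perturbation theory, and it never introduces a constrained quadratic program. Exactness follows from one inequality and the fact that vectors of a given dimension have only finitely many supports. The same fact reduces the existence of a minimizer to diagonalizing one symmetric matrix. The exact unconstrained formulations of 1-norm support vector machine classification and kernel approximation follow as special cases.

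## 1. Introduction

A 1-norm support vector machine (SVM) is a linear program (LP). Mangasarian (2006, Proposition 1) proved that any solvable LP, and hence any such SVM, is solved exactly by one unconstrained minimization of a convex differentiable function with a small enough parameter. His proof rewrites this minimization as a constrained quadratic program, passes to the Wolfe dual, and changes variables to obtain a quadratic perturbation of the LP. It then appeals to Frank and Wolfe (1956) for existence and to Mangasarian and Meyer (1979) for exactness. Closely related results are due to Mangasarian (1984), Smith and Wolkowicz (1986), Pınar (1997), Kanzow et al. (2003) and Evtushenko et al. (2005). Our contribution is a simpler proof. The theorem itself is unchanged.

The shortest earlier route known to us is the multiplier argument of Mangasarian and Meyer (1979), developed further by Friedlander and Tseng (2007). One obtains a dual LP solution, obtains multipliers for the problem of finding the least-norm solution, and combines the two. A uniqueness argument then covers all minimizers of the penalty function, and a further existence argument covers large parameter values. Each existence step rests on the Farkas lemma or a theorem of similar strength. A second route, taken by González-Sanz and Nutz (2024) for the perturbed LP on a bounded feasible region, represents feasible points by vertices. The proof below needs neither the multipliers nor the vertices. It compares a minimizer's primal point with one arbitrary nonoptimal feasible point having the same support.

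Several ingredients have precedents. The norm bound in our exactness step appears for compact feasible regions in González-Sanz and Nutz (2024, Lemma 2.2) and Woodstock (2025, Theorem 2). Our inequality (12) is an algebraic form of the familiar orthogonality of a projection residual to a face (González-Sanz and Nutz, 2024, Lemma 2.1), and their Corollary 2.6 bounds the parameter by a cost gap between vertices. Fixing an active set along a sequence is a standard device, used in the existence proof of Blum and Oettli (1972) and in the study of penalty paths by Pınar (1997). The limit in our solvability step is the classical ridge limit for the pseudoinverse (Albert, 1972). None of these results is assumed.

Section 2 states and proves the theorem. Sections 3 and 4 specialize it to classification and to kernel approximation, and Section 5 concludes.

We keep the notation of Mangasarian (2006). Vectors are columns, a prime denotes transposition, $e$ is a vector of ones, and $\|\cdot\|$ is the 2-norm. The vector $t_+$ has components $\max\{t_j,0\}$, so that
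$$t=t_+-(-t)_+,\qquad \|t\|^2=\|t_+\|^2+\|(-t)_+\|^2 .$$
The vector $t_*$ has components $1$ where $t_j>0$ and $0$ elsewhere, so that $t_+=\mathrm{diag}(t_*)\,t$. The *support* of a vector is the set of indices of its nonzero components. The function $\frac12\|t_+\|^2$ is convex and has the continuous gradient $t_+$. Beyond elementary calculus and the Cauchy–Schwarz inequality, we use only that a continuous coercive function attains its minimum and that a symmetric matrix has a basis of eigenvectors.

## 2. Linear Programs as Exact Exterior Penalty Problems

Let $A\in R^{m\times n}$, $B\in R^{m\times\ell}$, $E\in R^{k\times n}$ and $G\in R^{k\times\ell}$, and let $b,c,d,h$ be vectors of matching dimensions. Any block may be absent. Consider the LP
$$\min_{x,y}\ c'x+d'y\quad\text{s.t.}\quad Ax+By\ge b,\quad Ex+Gy=h,\quad x\ge0. \tag{1}$$
Penalizing the constraints of its dual,
$$\max_{u,v}\ b'u+h'v\quad\text{s.t.}\quad A'u+E'v\le c,\quad B'u+G'v=d,\quad u\ge0, \tag{2}$$
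gives the unconstrained problem
$$\min_{u,v}\ -\epsilon(b'u+h'v)+\tfrac12\Big(\|(A'u+E'v-c)_+\|^2+\|B'u+G'v-d\|^2+\|(-u)_+\|^2\Big). \tag{3}$$
Problem (2) only motivates (3) and plays no part in the proof.

**Proposition 1 Exactness of the Exterior Penalty (Mangasarian, 2006)** *Suppose that (1) has a solution. Then (3) has a solution for every $\epsilon>0$. Moreover, there is an $\bar\epsilon>0$ such that, whenever $0<\epsilon\le\bar\epsilon$ and $(u,v)$ solves (3), the point*
$$x=\frac1\epsilon(A'u+E'v-c)_+,\qquad y=\frac1\epsilon(B'u+G'v-d) \tag{4}$$
*solves (1) and, among all solutions of (1), has the least value of*
$$\|x\|^2+\|y\|^2+\|Ax+By-b\|^2. \tag{5}$$

**Proof** *Standard form.* Put
$$M=\begin{bmatrix}A&B&-B&-I\\E&G&-G&0\end{bmatrix},\quad g=(c,d,-d,0),\quad r=(b,h),\quad \lambda=(u,v),$$
and consider
$$\min_z\ g'z\quad\text{s.t.}\quad Mz=r,\quad z\ge0. \tag{6}$$
The four blocks of $M'\lambda-g$ are $A'u+E'v-c$, $\ \pm(B'u+G'v-d)$ and $-u$. Hence the objective of (3) and its gradient are
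$$f(\lambda)=-\epsilon r'\lambda+\tfrac12\|(M'\lambda-g)_+\|^2,\qquad \nabla f(\lambda)=M(M'\lambda-g)_+-\epsilon r. \tag{7}$$
A feasible point $(x,y^1,y^2,s)$ of (6) gives the feasible point $(x,y^1-y^2)$ of (1) at the same cost. Conversely, a feasible point $(x,y)$ of (1) lifts to the feasible point
$$(x,\ y_+,\ (-y)_+,\ Ax+By-b) \tag{8}$$
of (6), which has the same cost and has squared norm (5). In particular, (6) has a solution.

If $\lambda$ minimizes $f$, then $\nabla f(\lambda)=0$ says that
$$z:=\frac1\epsilon(M'\lambda-g)_+ \tag{9}$$
is feasible for (6). This $z$ is the lift (8) of the point (4), its last block being determined by $Mz=r$. It therefore suffices to show that $f$ always has a minimizer, and that (9) is a least-norm solution of (6) when $\epsilon$ is small. In what follows, $\bar z$ is any solution of (6).

*Solvability.* Fix $\epsilon>0$. For any $\lambda$, write $t=M'\lambda-g$. Since $r'\lambda=\bar z'(t+g)\le\bar z't_++g'\bar z$, we have
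$$f(\lambda)\ \ge\ \tfrac12\|t_+\|^2-\epsilon\bar z't_+-\epsilon g'\bar z\ \ge\ -\tfrac12\epsilon^2\|\bar z\|^2-\epsilon g'\bar z. \tag{10}$$
So $f$ is bounded below, and $f(\lambda)+\frac\delta2\|\lambda\|^2$ has a minimizer $\lambda_\delta$ for each $\delta>0$. Comparison with $\lambda=0$ gives $\delta\|\lambda_\delta\|^2\le2(f(0)-\inf f)$. Hence
$$\nabla f(\lambda_\delta)=-\delta\lambda_\delta\to0\quad\text{as }\delta\to0.$$
There are finitely many diagonal $0$–$1$ matrices, so we may let $\delta\to0$ along a sequence on which $T=\mathrm{diag}((M'\lambda_\delta-g)_*)$ is constant. On this sequence the equation $\nabla f(\lambda_\delta)=-\delta\lambda_\delta$ reads
$$(MTM'+\delta I)\lambda_\delta=MTg+\epsilon r=:\rho. \tag{11}$$
Let $\xi$ be an eigenvector of the positive semidefinite matrix $MTM'$, with eigenvalue $\mu\ge0$. Then $(\mu+\delta)\,\xi'\lambda_\delta=\xi'\rho$. If $\mu>0$, then $\xi'\lambda_\delta$ converges. If $\mu=0$, then the constant $\xi'\rho=\xi'(\delta\lambda_\delta)$ tends to zero, so it is zero and $\xi'\lambda_\delta=0$ throughout. The eigenvectors span the space, so $\lambda_\delta$ converges. The gradient of the convex function $f$ vanishes at the limit, which is therefore a minimizer.

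*Exactness.* Let $\lambda$ minimize $f$, let $t=M'\lambda-g$, and let $z=t_+/\epsilon$ as in (9). Then $g+\epsilon z=M'\lambda+(-t)_+$. Let $a$ be any feasible point of (6) with the same support as $z$. Since $M(a-\bar z)=0$ and $(-t)_+$ vanishes on that support,
$$(g+\epsilon z)'(a-\bar z)=-(-t)_+'\,\bar z\le0 .$$
Together with the optimality of $\bar z$, this gives
$$0\ \le\ g'(a-\bar z)\ \le\ \epsilon\, z'(\bar z-a). \tag{12}$$
The choice $a=z$ yields $\|z\|^2\le z'\bar z$, and so $\|z\|\le\|\bar z\|$. As $\bar z$ was any solution, $z$ is a least-norm solution provided that it is a solution at all. For general $a$ we have $z'a\ge0$, so (12) yields
$$g'(a-\bar z)\ \le\ \epsilon\|\bar z\|^2. \tag{13}$$

Now fix $\bar z$. For each of the finitely many supports that occur among nonoptimal feasible points of (6), select one nonoptimal feasible point $a$ with that support. Let $\Delta>0$ be the least of the gaps $g'(a-\bar z)$ of the selected points, with $\Delta=\infty$ if there are none. Choose $\bar\epsilon>0$ with $\bar\epsilon\|\bar z\|^2<\Delta$. This choice depends on neither $\epsilon$ nor $\lambda$. If $\epsilon\le\bar\epsilon$ and $z$ were not optimal, the point selected for the support of $z$ would violate (13). Hence $z$ is optimal. □

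The solvability step cannot be a mere formality, because Proposition 1 contains the Farkas lemma. Indeed, suppose that $c'x\ge0$ for all $x\ge0$ with $Ex=0$. Then $x=0$ is the least-norm minimizer of $c'x$ under these constraints, and (4) produces a $v$ with $E'v\le c$. Any proof must therefore cite or establish a fact of this strength. Here it is established by (10) and (11).

The two applications require only the identification of the blocks of (1).

## 3. 1-Norm SVMs as Exact Exterior Penalty Problems

In this section the rows of $A\in R^{m\times n}$ are data points, the diagonal matrix $D$ holds their labels $\pm1$, and $\nu>0$. The 1-norm SVM is
$$\min_{w,\gamma,y}\ \nu\|y\|_1+\|w\|_1\quad\text{s.t.}\quad D(Aw-e\gamma)+y\ge e,\quad y\ge0. \tag{14}$$

**Proposition 2 Exact Classification (Mangasarian, 2006, Proposition 2)** *For every $\epsilon>0$ the function*
$$-\epsilon e'u+\tfrac12\Big(\|(A'Du-e)_+\|^2+\|(-A'Du-e)_+\|^2+(e'Du)^2+\|(u-\nu e)_+\|^2+\|(-u)_+\|^2\Big) \tag{15}$$
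*has a minimizer. For all sufficiently small $\epsilon>0$ and every minimizer $u$, the point*
$$w=\frac1\epsilon\big((A'Du-e)_+-(-A'Du-e)_+\big),\quad \gamma=-\frac1\epsilon e'Du,\quad y=\frac1\epsilon(u-\nu e)_+ \tag{16}$$
*solves (14) and has the least value of $\|w\|^2+\gamma^2+\|y\|^2+\|D(Aw-e\gamma)+y-e\|^2$ among its solutions.*

**Proof** Problem (14) has a solution. If all labels agree, then $w=0$, $y=0$, $\gamma=-D_{11}$ is feasible at zero cost. Otherwise, note that $(w,\gamma,y)=(0,0,e)$ is feasible. A bound on the cost bounds $w$ and $y$, and one constraint from each class then bounds $\gamma$. The minimum is thus attained by compactness.

Write $w=p-q$ with $p,q\ge0$, and replace the cost by $e'(p+q)+\nu e'y$. We have $e'(p+q)\ge\|w\|_1$, with equality exactly when $p=w_+$ and $q=(-w)_+$. So the solutions of the resulting LP correspond one-to-one to those of (14), and they satisfy $\|p\|^2+\|q\|^2=\|w\|^2$. This LP has the form (1), with nonnegative variables $(p,q,y)$, free variable $\gamma$, inequality blocks $[DA,\,-DA,\,I]$ and $-De$, right side $e$, and no equations. Now (3) is the minimization of (15), formula (4) gives (16), and Proposition 1 applies. □

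Since $A$ is arbitrary, replacing it by $K(A,A')D$ covers the classifier with a nonlinear kernel $K$.

## 4. Kernel Function Approximation as an Exact Exterior Penalty Problem

Let $K$ now denote a symmetric $m\times m$ kernel matrix, let $b\in R^m$ hold given function values, and let $\nu>0$. The approximation problem is
$$\min_{v,\gamma}\ \nu\|Kv+e\gamma-b\|_1+\|v\|_1. \tag{17}$$

**Proposition 3 Exact Approximation (Mangasarian, 2006, Proposition 5)** *For every $\epsilon>0$ the function*
$$-\epsilon b'u+\tfrac12\Big(\|(Ku-e)_+\|^2+\|(-Ku-e)_+\|^2+(e'u)^2+\|(-u-\nu e)_+\|^2+\|(u-\nu e)_+\|^2\Big) \tag{18}$$
*has a minimizer. For all sufficiently small $\epsilon>0$ and every minimizer $u$, the point*
$$v=\frac1\epsilon\big((Ku-e)_+-(-Ku-e)_+\big),\qquad \gamma=\frac1\epsilon e'u \tag{19}$$
*solves (17) and has the least value of $\|v\|^2+\gamma^2+\|Kv+e\gamma-b\|^2$ among its solutions.*

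**Proof** The objective of (17) is continuous and coercive, so it attains its minimum. Split both $v$ and $Kv+e\gamma-b$ into differences of nonnegative vectors. This gives an LP of the form (1), with free variable $\gamma$, no inequality rows, and
$$E=[K,\,-K,\,-I,\,I],\quad G=e,\quad h=b,\quad c=(e,e,\nu e,\nu e),\quad d=0.$$
As in Proposition 2, its solutions are those of (17) split into positive and negative parts, and such a splitting preserves squared norms. With the variable of (3) renamed $u$, problem (3) is the minimization of (18), and (4) gives (19). Proposition 1 applies. □

## 5. Conclusion and Outlook

We have proved the exactness of the dual exterior penalty for every solvable LP directly from the equation $\nabla f=0$. The only polyhedral fact used is that there are finitely many supports. It freezes the linear system (11), which gives a minimizer, and it turns the estimate (13) into exact optimality. The threshold so obtained, any $\bar\epsilon>0$ with $\bar\epsilon\|\bar z\|^2<\Delta$, depends on a solution and on cost gaps that are not known in advance. It would be useful to bound these quantities from the data in classification problems.
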